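\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Anonymous sharing can phase-lock a fleet\\ exactly when it is intransitive\\[2pt]
\large\mdseries A dichotomy for memoryless sharing rules at every fleet size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which sharing rules can pull independent periodic jobs into a checkpoint storm?
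We consider $N\ge2$ deterministic jobs that cycle through phases of finitely
many modes, such as computing, reading and writing. Each job advances at a
positive rate that depends only on its mode and on the present number of jobs in
every mode. Call such a rule \emph{transitive} if, with the other jobs held
fixed, the speed ratios of two jobs multiply to one around every triple of
modes. A transitive rule has the classical product-form invariant measure, so
almost every launch is recurrent, whatever the jobs run. We prove that every
other rule can impose any schedule. Given an intransitive rule, a checkpoint,
positive target gaps and $\varepsilon>0$, we construct one program containing
that checkpoint with the following property. With probability above
$1-\varepsilon$, $N$ identical copies launched uniformly at random converge
exponentially, up to relabelling, to a single periodic orbit, on which they reach
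the checkpoint with the target gaps to within $\varepsilon$. The proof rests on
an inequality: of two jobs with the same mix of modes, the one that switches far
more often is never faster, and intransitivity makes it slower. Max-min fair
sharing of a single link can be intransitive, and so can a power cap on which
writers also draw. The programs are built for the rule and the fleet size, and we
do not claim that they are typical.
\end{abstract}

\section{Introduction}

Training jobs that share storage or power delay one another. If those delays push
the jobs towards a common phase, their checkpoints end up in one recurring burst
however they were launched. For pulse-coupled oscillators, convergence of this
kind is the theorem of Mirollo and Strogatz \cite{MS}. We ask when sharing alone
can produce it.

Le Roux Tardif \cite{LRT} studied jobs that alternate between computing and
writing, on resources that see only their own number of users. For writes shorter
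than the compute interval, he proved that two identical jobs keep their gap. For
larger uncapped fleets he showed that the return map has unit determinant where
all writes overlap. Asymptotic clustering, binding caps and unequal jobs were left
open, and pair neutrality was conjectured for any number of phases and resources.
The reading proposed there is that an operator can steer relative phases only by
giving up anonymity, by adding memory, or by using differences between jobs. The
mechanisms studied elsewhere fit that reading. They include a delayed throttle
\cite{LRT2}, unfair bandwidth shares \cite{RGKA}, and shares that favour the job
closest to finishing its transfer \cite{MLCC}.

We classify all anonymous memoryless rules with positive rates. We allow the rate
in one mode to depend on the number of jobs in the others, as happens when reads
and writes use one link, or when writers consume part of a power budget. In this
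class the deciding property is an identity among triples of modes, which we call
transitivity. With two modes it holds automatically, which explains the neutrality
found in \cite{LRT}. If it fails at even one occupancy, identical jobs can be
locked onto any schedule.

Transitivity is the balance property of Whittle networks, written for a closed
population. Balance yields a product-form stationary law for arbitrary workloads
\cite{Whittle,BP,Zachary}, so the negative half of our dichotomy is an application
of known theory. Bonald and Prouti\`ere \cite{BP} proved a stochastic converse:
without balance, the stationary occupancy depends on the workload distributions.
Such dependence does not imply that a deterministic fleet has an attractor. The
positive half of the dichotomy is, to our knowledge, new.

\paragraph{Contributions.} Each is marked with its status.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
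\item \textbf{(Theorem, proved)} For every $N\ge2$ and every intransitive rule, a
suitable common program locks all but an arbitrarily small fraction of launches
onto one periodic orbit, up to relabelling. The gaps on that orbit can be
prescribed to any accuracy (Theorem~\ref{th:main}(b),
\S\S\ref{sec:grain}--\ref{sec:lock}).
\item \textbf{(Theorem, proved)} When jobs run the same mix of modes on widely
separated time scales, their limiting speeds are ordered like their time scales.
The two slowest speeds differ exactly when the rule is intransitive
(Theorem~\ref{th:grain}).
\item \textbf{(Consequences of the product form, proved)} Under a transitive rule
almost no launch clusters or locks, for any fleet size and any programs, equal or
not. The conjecture of \cite{LRT} holds (\S\ref{sec:trans}).
\item \textbf{(Examples, proved)} Two ordinary rules are intransitive. Under one
of them, for suitable parameters, a three-phase program makes exact synchrony
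locally attracting (\S\ref{sec:practice}).
\end{enumerate}

\paragraph{Scope.} The theorem classifies rules by what they do to the most
susceptible program. It does not decide the fate of a given program under an
intransitive rule. No statement rests on simulation.

\section{Model}

\begin{definition}[Fleet]
Let $\M$ be a finite set of \emph{modes}, and call any one of them $0$; one may
think of it as computing. A \emph{phase} is a mode together with a positive amount
of work. A \emph{word} is a finite sequence of phases, viewed as a
right-continuous step function, and its length is its total work. A
\emph{program} is a word repeated periodically. Job $i\in\{1,\dots,N\}$ runs a
program $\pi_i:\R\to\M$ of period $P_i$, and $x_i$ is its accumulated work. A
\emph{launch} is a point of $\prod_i\R/P_i\mathbb{Z}$, and a \emph{random launch}
is uniform on this torus.
\end{definition}

\begin{assumption}[Memoryless sharing]\label{as:mem}
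There is a \emph{rule} $r:\M^N\to(0,\infty)^N$ such that $\dot x=r(\sigma)$, where
$\sigma=(\pi_1(x_1),\dots,\pi_N(x_N))$.
\end{assumption}

\begin{assumption}[Anonymity]\label{as:anon}
The rule commutes with permutations of the jobs.
\end{assumption}

\noindent Thus a job's rate is a function of its own mode and of the number of
jobs in each mode. The rules of \cite{LRT} are the \emph{separable} ones, in which
a job in mode $p$ receives a rate $f_p(n_p)$ that depends only on the number $n_p$
of jobs in that mode.

\begin{definition}[Transitive rule]
For a background $m\in\M^{N-2}$ put $A_m(p,q)=r_1(p,q,m)/r_2(p,q,m)$. Anonymity
gives $A_m(q,p)=1/A_m(p,q)$. The rule is \emph{transitive} if
\begin{equation}\label{eq:trans}
A_m(p,q)\,A_m(q,s)\,A_m(s,p)=1\qquad\text{for all }m,p,q,s,
\end{equation}
or equivalently if $A_m(p,q)=A_m(p,0)/A_m(q,0)$ for all $m,p,q$.
\end{definition}

\noindent Every rule with two modes is transitive. So is every separable rule,
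since there $A_m(p,q)=f_p(m_p+1)/f_q(m_q+1)$, where $m_p$ counts the background
jobs in mode $p$.

\begin{theorem}[Dichotomy]\label{th:main}
Let $N\ge2$ and let Assumptions~\ref{as:mem}--\ref{as:anon} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose the rule is transitive. For any programs, the flow preserves a
finite measure with positive density. For every closed set $K$ of states, almost
no launch outside $K$ converges to $K$.
\item Suppose the rule is intransitive. Let $W$ be any word, and let
$g_1^\circ,\dots,g_{N-1}^\circ>0$ and $\varepsilon>0$. There are a program
containing $W$, in mode $0$ for all but a fraction $\varepsilon$ of its work, and
a periodic orbit $\mathcal O$ of $N$ jobs that all run this program, such that:
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=0pt]
\item on every cycle of $\mathcal O$, when the first job reaches $W$, the others
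are in the phase of mode $0$ preceding $W$, and the successive work gaps are
within $\varepsilon$ of $g_1^\circ,\dots,g_{N-1}^\circ$;
\item $\mathcal O$ attracts a neighbourhood of itself exponentially;
\item with probability greater than $1-\varepsilon$, a random launch converges
exponentially to $\mathcal O$, up to relabelling of the jobs.
\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent If $W$ is a checkpoint write and the target gaps are small, (b) gives a
self-reinforcing storm: all $N$ jobs write together on every cycle. If the gaps
are large, the jobs learn to pass through $W$ one at a time.

\begin{lemma}[The flow]\label{lem:flow}
Let the $\pi_i$ be step functions with locally finitely many breakpoints. The
time-$t$ map is a homeomorphism of $\R^N$, and on bounded sets it is piecewise
affine and Lipschitz. Along a trajectory that crosses breakpoints at distinct
times in $(0,t)$, its derivative is the ordered product of the matrices
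\begin{equation}\label{eq:jump}
M\xi=\xi+\bigl(r(\sigma')-r(\sigma)\bigr)\frac{\xi_i}{r_i(\sigma)},
\qquad \det M=\frac{r_i(\sigma')}{r_i(\sigma)},
\end{equation}
one for each crossing, by a job $i$, that changes $\sigma$ to $\sigma'$.
\end{lemma}

\begin{proof}
All coordinates increase strictly, so solutions are unique in both directions of
time. From a bounded set, finitely many sequences of crossings are possible. For
each sequence, the crossing times and $x(t)$ are affine in $x(0)$. These formulas
hold on a closed polyhedron, because ties only insert time intervals of length
zero. This gives continuity and the Lipschitz bound, and the same argument applies
backwards. Finally, a job displaced by $\xi_i$ crosses earlier by
$\xi_i/r_i(\sigma)$, which gives \eqref{eq:jump}.
\end{proof}

\section{Transitive rules: no locking}\label{sec:trans}

The measure below is the product form of \cite{Whittle,BP,Zachary}. We derive it
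directly for deterministic programs.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We seek $\Phi:\M^N\to(0,\infty)$ such that $\Phi(\sigma)r_i(\sigma)$ does not
depend on $\sigma_i$. Give a step $\sigma\to\sigma'$ that changes coordinate $i$
the weight $\log r_i(\sigma)-\log r_i(\sigma')$. Then $\Phi$ exists if every
closed walk has weight zero. Closed walks are generated by walks in one
coordinate, whose weights telescope, and by squares in which one job switches
between $p,p'$ and another between $q,q'$. The weight of such a square is, up to
sign,
\[
\log\frac{A_m(p,q)\,A_m(p',q')}{A_m(p',q)\,A_m(p,q')},
\]
which vanishes by transitivity.

Now $\det M=\Phi(\sigma)/\Phi(\sigma')$ in \eqref{eq:jump}. Launches with
simultaneous crossings lie on the backward trajectories of faces of codimension
two, and form a null set. So the Jacobian of the time-$t$ map is
$\Phi(\sigma(0))/\Phi(\sigma(t))$ almost everywhere, and $\Phi(\sigma)\,dx$ is
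invariant. By Poincar\'e recurrence, almost every launch is a limit point of its
own forward orbit. Such a launch can converge to a closed set only if it lies in
that set.
\end{proof}

In the model of \cite{LRT} this excludes asymptotic clustering for almost every
launch, with any cap and with unequal jobs. For two jobs there is also a first
integral.

\begin{corollary}[Pairs]\label{cor:pair}
Let $N=2$, let the rule be transitive, and put
$U_i(x)=\int_0^x A(\pi_i(z),0)^{-1}dz$. Then $U_1(x_1)-U_2(x_2)$ is constant. In
particular \cite[Conjecture 17]{LRT} holds: two identical jobs under a separable
rule have the same work gap at all instants when they are in a given phase with a
given offset in completed cycles.
\end{corollary}

\begin{proof}
The derivatives $r_1/A(\sigma_1,0)$ and $r_2/A(\sigma_2,0)$ are equal by
transitivity. At the instants described, $U_1(x_1)-U_2(x_2)$ is a fixed injective
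affine function of the gap.
\end{proof}

\section{Intransitive rules: the finer job is the slower}\label{sec:grain}

The proof of Theorem~\ref{th:main}(b) has three stages. In this section we turn
intransitivity into a weak force between jobs, attractive at long range and
repulsive at short range. In \S\ref{sec:capture} that force gathers most launches
into a small ball. In \S\ref{sec:lock} short inserted words move the ball to the
target and contract it to a point.

\paragraph{Normalisation.} Changing the unit of work in a mode $p\ne0$ multiplies
all rates in that mode by a constant. Multiplying the vector $r(\sigma)$ by a
positive number only reparametrises time. Both operations preserve
\eqref{eq:trans} and the gaps in mode $0$. They change times, fractions of work
and the launch density by factors bounded in terms of the rule. We may therefore
assume, until the end of \S\ref{sec:lock}, that
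\begin{equation}\label{eq:norm}
\sum_i r_i(\sigma)=N,\qquad r(\sigma)=\one\ \text{ if at most one job is outside
mode }0,
\end{equation}
where $\one=(1,\dots,1)$. Put $\Lambda=N/\min_{i,\sigma}r_i(\sigma)$. Speeds then
lie in $[1/\Lambda,N]$, and their ratios are at most $\Lambda$. We take the mean of
the $x_i$ as the time $t$, and write
\[
x=t\one+\xi,\qquad \xi\in H:=\Bigl\{\xi\in\R^N:\sum_i\xi_i=0\Bigr\}.
\]

\subsection{Separated time scales}

Let $\mathcal L$ be a finite alphabet, $\mu$ a positive probability vector on it,
and $u:\mathcal L^N\to[1/\Lambda,N]^N$. Write $\sigma^{k,p}$ for $\sigma$ with its
$k$th letter replaced by $p$, and define
\[
(\Av_ku)(\sigma)=\frac{\sum_p\mu_p\,u(\sigma^{k,p})/u_k(\sigma^{k,p})}
{\sum_p\mu_p/u_k(\sigma^{k,p})},\qquad
u^{(k)}=\Av_k\cdots\Av_1u,\qquad \bar u=u^{(N)} .
\]
Each $\Av_k$ forms a convex combination of vectors, with positive weights. The
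function $u^{(k)}$ depends only on $\sigma_{k+1},\dots,\sigma_N$, so $\bar u$ is a
constant vector.

\begin{lemma}[Averaging]\label{lem:avg}
Let $x(t)$ be a path with speeds in $[1/\Lambda,N]$. Let job $i$ read a word of
period $h_i$ in which each letter $p$ occupies one interval of length $\mu_ph_i$.
Suppose that $0<\theta\le1$, $h_0\ge0$ and $h_{i-1}\le\theta h_i$ for
$1\le i\le N$. Suppose also that
\[
|x(t)-x(s)-(t-s)u(\sigma)|\le C_0\bigl(\theta(t-s)+h_0\bigr)
\]
whenever the letters read stay equal to $\sigma$ on $(s,t)$. Then, for all $s<t$,
\[
|x(t)-x(s)-(t-s)\bar u|\le C\bigl(\theta(t-s)+h_N\bigr),
\]
where $C$ depends only on $C_0,N,\Lambda$ and $|\mathcal L|$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that
$x(t)-x(s)=(t-s)u^{(k)}+O(\theta(t-s)+h_k)$ whenever the letters of jobs
$k+1,\dots,N$ are constant on $(s,t)$. The case $k=0$ is the hypothesis.

Cut $(s,t)$ into full periods of job $k$ and at most two end pieces. The end
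pieces last $O(h_k)$ and contribute that much error. In a full period, job $k$
spends a time $t_p=O(h_k)$ on the letter $p$. By induction, the displacement in
that time is $t_pu^{(k-1)}(\sigma^{k,p})+O(\theta h_k)$. Its $k$th component is
$\mu_ph_k$, so
\[
t_p=\mu_ph_k/u_k^{(k-1)}(\sigma^{k,p})+O(\theta h_k).
\]
The displacement over the period is therefore
$(\sum_pt_p)\,u^{(k)}+O(\theta h_k)$. There are $O((t-s)/h_k)$ full periods, which
completes the induction.
\end{proof}

\begin{theorem}[Granularity inequality]\label{th:grain}
For any anonymous rule $r$ and any positive probability vector $\mu$ on $\M$, the
vector $v=\bar r$ satisfies $v_1\le v_2\le\dots\le v_N$. Moreover $v_1<v_2$ if and
only if the rule is intransitive.
\end{theorem}

\begin{proof}
The function $r^{(k-1)}$ commutes with permutations of the jobs $k,\dots,N$. Fix
$\sigma_{k+2},\dots,\sigma_N$, and let $A(p,q)$ be the ratio
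$r^{(k-1)}_k/r^{(k-1)}_{k+1}$ at $(\sigma_k,\sigma_{k+1})=(p,q)$. Then
$A(p,q)A(q,p)=1$. Define $c_q$ by $1/c_q=\sum_p\mu_pA(q,p)$. The definitions of
$\Av_k$ and $\Av_{k+1}$ give
\[
\frac{r^{(k)}_k}{r^{(k)}_{k+1}}=c_{\sigma_{k+1}},\qquad
\frac{r^{(k+1)}_k}{r^{(k+1)}_{k+1}}=\sum_q\mu_qc_q=:Z .
\]
Since $Z=\sum_{p,q}\mu_p\mu_qc_q^2A(q,p)$, symmetrising in $p,q$ yields
\begin{equation}\label{eq:sos}
Z-Z^2=\frac12\sum_{p,q}\mu_p\mu_q
\Bigl(c_q\sqrt{A(q,p)}-c_p\sqrt{A(p,q)}\Bigr)^2 .
\end{equation}
Hence $Z\le1$, and equality forces $A(p,q)=c_q/c_p$. Conversely, if
$A(p,q)=a_p/a_q$ for some positive $a$, direct substitution gives $Z=1$.

The vector $v$ is a convex combination, with positive weights, of all the values
of $r^{(k+1)}$. So $v_k\le v_{k+1}$, with equality exactly when $Z=1$ for every
choice of $\sigma_{k+2},\dots,\sigma_N$. For $k=1$ this condition is transitivity.
\end{proof}

For uniform $\mu$, the bound $Z\le1$ is the inequality behind the harmonic
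consistency index of pairwise comparison matrices \cite{SM}. The idea of exposing
imbalance by changing the time scale of a workload appears, for random workloads,
in \cite{BP}.

\subsection{A word that attracts and repels}

We now let the time scale vary along the program, so that the order of the speeds
depends on where the jobs are. Inside a unit window the leader will be the faster
job, as in the bucket brigades of Bartholdi and Eisenstein \cite{BE}. Across
windows it will be the slower. Put
\[
\varphi(z)=\max\{-1,\min\{z,1\}\},\qquad \Gamma(z)=\varphi(z)-\tfrac12\sgn z .
\]

\begin{proposition}[Funnel]\label{prop:funnel}
Let the rule be intransitive, and let $\kappa>0$ and $1/b\in\mathbb N$. There is
$\gamma\in(0,\kappa]$ such that, for every $n\in\mathbb N$, some word $F$ of
length $n$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item In each window $[j,j+1)$, $j\in\mathbb Z$, the work outside mode $0$ is at
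most $\kappa$.
\item Suppose that throughout $[t,t+1]$ every job is in a copy of $F$, at
positions $y_i\in[0,n)$ that are pairwise more than $b$ apart. Then
\begin{equation}\label{eq:step}
\Bigl|\xi_i(t+1)-\xi_i(t)-\gamma\sum_j\Gamma\bigl(y_j(t)-y_i(t)\bigr)\Bigr|
\le\kappa\gamma\qquad\text{for all }i.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat small $\kappa$ and to obtain an error $O(\kappa\gamma)$ with
a constant depending only on $N$.

\emph{Speeds almost linear in the rank.} Fix an integer $R\ge1/\kappa$. The vector
$v=\bar r$ tends to $r(0,\dots,0)=\one$ as $\mu_0\to1$. By
Theorem~\ref{th:grain} we can therefore choose a positive $\mu$ with
\[
\mu_0\ge1-\kappa,\qquad 0<\omega:=v_N-v_1\le\kappa/R .
\]
Put $\gamma=\omega/(R(N-1))$. For $a\in\{1,\dots,R\}^N$ let $u_i(a)=v_\ell$, where
$\ell$ is the rank of $(a_i,i)$ among the pairs $(a_j,j)$ in lexicographic order.
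Let $w=\bar u$, formed with the uniform distribution on $\{1,\dots,R\}$. All
components of $u$ are within $\omega$ of $1$, so the weights in each $\Av_k$ are
$(1+O(\omega))/R$. Hence $w=\mathbb Eu+O(\omega^2)$, where $a$ is uniform. Note
that $\omega^2=O(\kappa\gamma)$.

If $a_i\ne a_{i+1}$, exchanging these two letters exchanges $u_i$ and $u_{i+1}$.
So only the event $a_i=a_{i+1}$, of probability $1/R$, contributes to
$\mathbb E(u_{i+1}-u_i)$. On this event the two ranks are adjacent. Except with
conditional probability $O(1/R)$ there is no other tie, and then the lower rank is
uniform on $\{1,\dots,N-1\}$. Thus $\mathbb E(u_{i+1}-u_i)=\gamma(1+O(1/R))$. As
$\sum_iw_i=N$, we obtain
\begin{equation}\label{eq:w}
w_i=1+\gamma\bigl(i-\tfrac{N+1}2\bigr)+O(\kappa\gamma).
\end{equation}

\emph{The word.} Cut $[0,n)$ into $K=n/b$ blocks of length $b$. Number them
$1,\dots,K$, taking the windows from right to left and the blocks within a window
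from left to right. Let $1/\theta$ be a large multiple of $R$. Cut block $k$ into
periods of length $b\theta^{K+1-k}$. Cut each period into $R$ equal segments,
labelled $(1,k),\dots,(R,k)$. Fill each segment labelled $(a,k)$ with copies of a
word of length
\[
h_{a,k}=b\,\theta^{\,K+1+RK-(a-1)K-k},
\]
made of one phase of work $\mu_ph_{a,k}$ for each mode $p$. All these divisions
are exact, and (i) holds. The numbers $h_{a,k}$ increase in lexicographic order by
factors of $1/\theta$. The largest, $b\theta^{K+1}$, is $\theta$ times the
shortest period of a block.

\emph{The motion.} In (ii) the jobs are always in distinct blocks. While each job
stays in one segment, Lemma~\ref{lem:avg} applies to $r$ with $h_0=0$, after we
sort the jobs by $h_{a,k}$. While each job stays in one block, sort them by block
number. The conclusion just obtained is then the hypothesis of
Lemma~\ref{lem:avg} for $u$, with $h_0=b\theta^{K+1}$. So over such an interval,
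of length $\tau$, job $i$ advances by $\tau w_{\ell_i}$ up to an error
$C\theta(\tau+b)$. Here $\ell_i$ is the rank of its block number, and $C$ depends
only on the rule and $R$. A unit of time splits into $O(1/b)$ such intervals. For
small $\theta$ it follows that
\begin{equation}\label{eq:int}
x_i(s)-x_i(t)=\int_t^sw_{\ell_i(s')}\,ds'+O(\kappa\gamma),\qquad t\le s\le t+1.
\end{equation}
In particular $y_i(s)=y_i(t)+s-t+O(\gamma)$.

The number $\ell_i-\frac{N+1}2$ is a sum over $j\ne i$ of terms $\pm\frac12$, with
the plus sign when $i$ has the larger block number. If $y_j>y_i$, this happens
exactly when the two jobs are in different windows. During $[t,t+1]$ they are in
different windows for a time $\varphi(y_j(t)-y_i(t))+O(\gamma)$. So the term
integrates to $\Gamma(y_j(t)-y_i(t))+O(\gamma)$, and by antisymmetry the same
holds if $y_j<y_i$. Inserting \eqref{eq:w} in \eqref{eq:int} gives
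\eqref{eq:step}.
\end{proof}

\section{Capture: from a random launch to a small ball}\label{sec:capture}

Estimate \eqref{eq:step} is available only while the jobs stay apart. The next
lemma limits what the rest of a program can do to a gap.

\begin{lemma}[Gaps]\label{lem:gap}
Let two jobs run the same step function, which agrees with a step function $\pi'$
outside a set $E$. Let their gap $g=x_j-x_i$ be positive at time $s$. Suppose that
during $[s,t]$ at most $n$ breakpoints of $\pi'$ come between them, and that the
time during which one of them is in $E$ is at most $\tau$. Then $g(t)>0$ and
$g(t)\ge\Lambda^{-n}g(s)-N\tau$.
\end{lemma}

\begin{proof}
Suppose first that the jobs do not meet before $t$. While a breakpoint $z$ lies in
$(x_i,x_j]$, the quantity $\Lambda(x_j-z)+(z-x_i)$ is nondecreasing. So over any
subinterval of that period the gap shrinks by a factor of at most $\Lambda$. The
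union of these periods splits into at most $n$ such subintervals. At other times
the gap is constant unless a job is in $E$. This proves the inequality. Applied
with $E=\emptyset$, it shows that there is no first meeting.
\end{proof}

Let $y^*\in H$ be the evenly spaced vector $y_i^*=(i-\frac{N+1}2)/N$. Let $B_\rho$
be the closed Euclidean ball of radius $\rho$ about $y^*$ in $H$.

\begin{proposition}[Capture]\label{prop:capture}
Let the rule be intransitive. Let $V$ be a word of integer length $\ell>3$ that is
in mode $0$ on $[0,3)$. There is $\ell'>0$ such that, for all small
$\rho,\varepsilon>0$, some word $F$ has the following property. Let $\tilde V$ be
any word of length $\ell$ that differs from $V$ only on a subset of $[3,\ell)$ of
measure at most $\ell'$. Let all jobs run the program $\tilde VF$, of period $P$.
Then:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
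\item if $\xi(2)\in B_\rho$, then $\xi(P+2)\in B_{\rho/2}$;
\item with probability greater than $1-\varepsilon$, a random launch, suitably
relabelled and lifted to $\R^N$, satisfies $\xi(nP+2)\in B_\rho$ for all large $n$;
\item the program is in mode $0$ for all but a fraction $\varepsilon$ of its work.
\end{enumerate}
\end{proposition}

\noindent It will matter that $\ell'$ does not depend on $\rho$, and that $F$ does
not depend on $\tilde V$.

\begin{proof}
\emph{Constants.} A \emph{step} is an interval $[t,t+1]$ with $t\in\mathbb Z$. It
is \emph{regular} if no job meets a copy of $\tilde V$ during it. In time $P$ a job
meets at most $N+2$ copies, each for a time at most $\Lambda\ell$. So any time
interval of length at most $P$ consists of regular steps and at most
\[
J=\lceil N(N+2)(\Lambda\ell+2)\rceil+2
\]
other pieces, each of length at most $1$. Let $V$ have $n_0-1$ phases, and put
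\[
g_{\min}=\frac{\Lambda^{-n_0J}}{4N},\qquad \ell'=\frac{g_{\min}}{5N\Lambda J}.
\]
Choose the remaining constants in this order:
\begin{itemize}[itemsep=0pt]
\item $\varepsilon'\le1/4$ as in Step 4, depending only on $N$ and $\varepsilon$;
\item $\kappa\le\ell'/(N+1)$, small in terms of
$N,\Lambda,\rho,\varepsilon,\varepsilon'$;
\item $b<g_{\min}$, and $\gamma$ from Proposition~\ref{prop:funnel};
\item a multiple $P\ge J/(\kappa\gamma)$ of $8N$, large in terms of all the above.
\end{itemize}
Let $F$ be the word of length $P-\ell$ given by Proposition~\ref{prop:funnel}. Then
(iii) holds. Implied constants below depend only on $N$.

For $x_1<\dots<x_N<x_{N+1}:=x_1+P$ define $g_k=x_{k+1}-x_k$, $Q=x_N-x_1$, and
\[
D_k=\frac1{k(N-k)}\sum_{i\le k<j\le N}(x_j-x_i)\quad(0<k<N),\qquad D=\max_kD_k .
\]
Call a state at an integer time \emph{good} if all $N$ gaps exceed $1/(2N)$ and
$D\le(\frac12-\varepsilon')P$. The states of $B_\rho$ are good. Steps 1--3 follow
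a good state forwards.

\emph{Step 1: all gaps stay above $g_{\min}$.} Suppose that $t^*$ is the first time
at which some gap $g$ equals $g_{\min}$. Let $s$ be the last earlier time at which
this gap equals $1/(2N)$. Estimate \eqref{eq:step} holds on the regular steps in
$[s,t^*]$. On such a step the two jobs are neighbours in one copy of $F$. In the
increment of $g$, the sign terms of $\Gamma$ contribute $\gamma$, and the terms in
$\varphi$ contribute at least $-\gamma Ng$. So $g$ increases by at least
$\gamma(1-Ng-2\kappa)\ge\gamma/4$.

Since $0<g<1$ on $[s,t^*]$, the inequality $t^*-s\ge P$ would give
$(P-J)\gamma/4\le J+1$. This is false for large $P$. Hence $[s,t^*]$ contains at
most $J$ other pieces. Apply Lemma~\ref{lem:gap} to each of them, taking for $\pi'$
the program of period $P$ that consists of $V$ followed by mode $0$. A job travels
at most $N$ in one piece, so $n\le n_0$ and
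$\tau\le2\Lambda(\ell'+(N+1)\kappa)\le4\Lambda\ell'$. Therefore
\[
g(t^*)\ge\frac{\Lambda^{-n_0J}}{2N}-4N\Lambda J\ell'>g_{\min},
\]
a contradiction. So \eqref{eq:step} holds on every regular step. In particular,
over any time $P$, each $\xi_i$ changes by $O(\gamma P+J)=O(\kappa P)$.

\emph{Step 2: the fleet gathers in a short arc.} We have
$\sum_{i\le k}\xi_i=-k(N-k)D_k/N$, and $g_k$ is the second difference of these
partial sums. It follows that
\begin{equation}\label{eq:D}
Q\le2D,\qquad g_k\ge2D/N\ \text{ whenever }D_k=D .
\end{equation}
Suppose that $P/(20N)\le D(t)\le(\frac12-\varepsilon')P$ at an integer time $t$.
Choose $k$ with $D_k(t+P)=D(t+P)$. By \eqref{eq:D},
$g_k\ge P/(10N^2)-O(\kappa P)\ge1$ throughout $[t,t+P]$.

For $i\le k<j$ let $\chi_{ij}$ be $1$ if $(x_i,x_j]$ contains a multiple of $P$,
and $0$ otherwise. Let $\chi$ be the average of these $k(N-k)$ numbers. At the
start of a regular step, $\chi_{ij}=0$ implies $y_j-y_i=x_j-x_i\ge1$. Hence
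$\Gamma(y_j-y_i)\ge\frac12-\chi_{ij}$ in all cases. Since $\Gamma$ is odd, the
terms of \eqref{eq:step} with both indices on the same side of $k$ cancel in
$D_k$. A regular step thus changes $D_k$ by at most
$\gamma N(\chi-\frac12)+2\kappa\gamma$, in the signed sense.

Because $x_i(t+s)=x_i(t)+s+O(\kappa P)$, the sum of $\chi_{ij}$ over the $P$ steps
is at most $x_j(t)-x_i(t)+O(\kappa P)$. The irregular steps change $D_k$ by
$O(J)=O(\kappa\gamma P)$. Summing, we get
\[
D(t+P)\le D_k(t)+\gamma N\bigl(D_k(t)-P/2\bigr)+O(\kappa\gamma P)
\le D(t)-\gamma\varepsilon'P .
\]
If instead $D(t)<P/(20N)$, then $D$ grows by only $O(\kappa P)$ up to time $t+P$.
So eventually $D\le P/(20N)+O(\kappa P)$ at all times, and then $Q\le P/(9N)$. For
a start in $B_\rho$ this holds from the outset.

\emph{Step 3: the fleet approaches $y^*$.} Assume $Q\le P/(9N)$ from now on. Call
the steps in
\[
[\,nP+P/(8N),\ (n+1)P-P/(8N)\,]
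\]
the $n$th \emph{run}. A run has at least $7P/8$ steps, during which all jobs are in
one copy of $F$. For $a,a'\ge0$ we have $\varphi(a)+\varphi(a')\ge\min\{a+a',1\}$.
So on a step of a run, \eqref{eq:step} gives
\[
Q(t+1)-Q(t)\le\gamma\bigl(N-1-N\min\{Q(t),1\}+2\kappa\bigr).
\]
This is at most $-\gamma/2$ if $Q(t)\ge1-1/(4N)$, and at most
$\gamma N\le1/(4N)$ in any case. During a run, therefore, $Q$ falls by at least
$\gamma/2$ per step until it is below $1$, and then stays below $1$ at integer
times.

Between two runs $Q$ grows by at most $\gamma P/4+NJ\le\gamma P/3$. As
$7/16>1/3$, some run ends with $Q<1$. The next run starts with
$Q\le1+\gamma P/3$. If $\xi(2)\in B_\rho$, this bound already holds at the start
of run $0$.

A run that starts with this bound has $Q<1$ on its last $P/5$ steps, because
$7/8-2/3>1/5$. When $Q<1$ we have $\sum_j\Gamma(y_j-y_i)=-N(\xi_i-y_i^*)$, and so
\[
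\|\xi(t+1)-y^*\|_\infty\le(1-\gamma N)\|\xi(t)-y^*\|_\infty+\kappa\gamma .
\]
For large $P$ the run, say the $n$th, ends with $\|\xi-y^*\|_\infty\le2\kappa$. The
same recursion preserves this bound until time $(n+1)P-N-1$, as the jobs are still
in $F$.

From then on, as long as no job has passed $(n+1)P+3$, the total time during which
some job is outside mode $0$ is $O(\Lambda\kappa)$. Thus $\xi$ stays within
$O(\Lambda\kappa)$ of $y^*$. In particular $\|\xi\|_\infty<1$, so no job passes that
point before time $(n+1)P+2$. At that time $\xi\in B_{\rho/2}$. This proves (i), and
it proves the conclusion of (ii) for every good state.

\emph{Step 4: most launches become good.} We use the argument of the cycle lemma
\cite{Spitzer}. Sort the launch, extend it by $x_{i+N}=x_i+P$, and put
$a_i=x_i-iP/N$. Let $\bar a$ be the mean of this $N$-periodic sequence. The sums
$Z_k=\sum_{i=1}^k(a_i-\bar a)$ are also $N$-periodic, and almost surely they have a
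unique minimum in each period. Relabel cyclically so that it falls at $k=0$. Then
\[
0<Z_k=\frac{k(N-k)}N\Bigl(\frac P2-D_k\Bigr)\qquad(0<k<N),
\]
so $D<P/2$ almost surely. The law of $x/P$ does not depend on $P$. Choose
$\varepsilon'$ so that, with probability greater than $1-\varepsilon$, we have
$D\le(\frac12-2\varepsilon')P$ and all gaps exceed $\varepsilon'P$. For large $P$
such a launch is good at the next integer time.
\end{proof}

\section{Locking: from a small ball to one orbit}\label{sec:lock}

Place a word $U$ on the line with mode $0$ on both sides, and let all jobs run it.
The vector $\xi$ is constant before the fleet meets $U$ and after it has left. The
map $S_U$ from the first value to the second is the \emph{scattering map} of $U$.
By Lemmas~\ref{lem:flow} and~\ref{lem:gap} it is continuous and preserves the cone
$H_+=\{z\in H:z_1<\dots<z_N\}$. On bounded sets, scattering maps can be composed by
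joining their words with a long phase of mode $0$.

A phase placed for one job is also traversed by all the others. This matters when
two pairs of jobs are the same distance apart. A \emph{coincidence} of $z\in H_+$
is a linear form
\[
f(z)=z_i-z_j-z_h+z_l,\qquad i<j\le h<l,
\]
that vanishes at $z$. We write $f_1,\dots,f_N$ for its coefficients. Call $z$
\emph{nonresonant} if it has no coincidence, that is, if its pairwise distances
are distinct.

\subsection{Steering}

\begin{lemma}[Steering]\label{lem:steer}
If the rule is intransitive, the images of any point of $H_+$ under scattering maps
are dense in $H_+$.
\end{lemma}

\begin{proof}
Let $X$ be the closure in $H_+$ of the set of images. Every scattering map sends
$X$ into $X$. Let $k$ be the least number of jobs outside mode $0$ in a $\sigma$
with $r(\sigma)\ne\one$, and fix such a $\sigma$. By \eqref{eq:norm}, $k\ge2$. For
a rearrangement $\sigma'$ of $\sigma$ put $d(\sigma')=r(\sigma')-\one$. These
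vectors sum to zero, and their differences include nonzero multiples of all
$e_i-e_j$. So their nonnegative combinations fill $H$.

\emph{Elementary moves.} Call a set $I$ of $k$ jobs \emph{isolated} at $z$ if
$\{z_i:i\in I\}$ has no other translate inside $\{z_1,\dots,z_N\}$. Any $I$ that
contains $1$ and $N$ is isolated. Let $\sigma'$ be supported on an isolated set
$I$. For $i\in I$ put mode $\sigma'_i$ on $[z_i,z_i+t\,r_i(\sigma'))$, and put mode
$0$ elsewhere. Let $t>0$ be small. The jobs of $I$ traverse these phases together
during $[0,t]$. At all other times fewer than $k$ jobs are outside mode $0$, so all
speeds are $1$. This word moves $z$ to $z+t\,d(\sigma')$.

If $k=2$ and $N\ge3$, then modulo $\one$ the two vectors $d(\sigma')$ for
$I=\{i,j\}$ are $\alpha e_i+\beta e_j$ and $\beta e_i+\alpha e_j$. The pair
$(\alpha,\beta)\ne(0,0)$ does not depend on $I$.

\emph{The double move.} Suppose that $k=2$ and $\beta=-\alpha$. Let $f$ be a
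coincidence with indices $i,j,h,l$. Assume that $\{i,l\}$ is isolated and that
$\{i,j\}$ and $\{h,l\}$ are the only pairs at their distance. Lay down the two
phases of a move of duration $t$ for $\{h,l\}$. That pair meets them at time $0$,
and $\{i,j\}$ would meet them near time $z_h-z_i$.

At an intermediate time, perform a move of duration $t'$ on $\{i,l\}$, with
$t\ll t'\ll1$. For a generic choice of that time, phases belonging to the two moves
are never occupied simultaneously. The second move leaves $f$ unchanged, because
$\alpha+\beta=0$. It changes the distance from $i$ to $j$ by $\pm\alpha t'$, so
that pair no longer occupies the first two phases together. The total change of
$f$ is $\pm\alpha t(f_h-f_l)\ne0$. Exchanging the two modes in the first move
reverses its sign.

\emph{$X$ contains a nonresonant point.} Take $z\in X$ with the fewest
coincidences, and suppose that it has some. A small move creates no new
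coincidence, so it must preserve every coincidence $f$ of $z$.

Let $k\ge3$. If two jobs outside mode $0$ have different speeds in $\sigma$, give
their modes to jobs $1$ and $j$ in both orders, with $I\supset\{1,j,N\}$. This
gives $f_j=f_1$ for all $j$, which is impossible. Otherwise $k<N$, and modulo
$\one$ the vector $d(\sigma')$ is a nonzero multiple of the indicator of $I$. Then
the coefficients of $f$ sum to zero over every set of $N-k$ indices in
$\{2,\dots,N-1\}$. As $0<N-k<N-2$, all these coefficients vanish, which is again
impossible.

Let $k=2$. If a coincidence has $f_1=1$, the moves on $\{1,N\}$ give
$\alpha+\beta f_N=\beta+\alpha f_N=0$. Since $f_N\in\{0,1\}$, this forces $f_N=1$
and $\beta=-\alpha$. So every coincidence that involves job $1$ also involves job
$N$. The double move then applies to it and destroys it, a contradiction. Hence no
coincidence involves job $1$, and all pairs $\{1,j\}$ are isolated. Their moves
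give $\alpha f_j=\beta f_j=0$ for all $j$, which is impossible.

\emph{$X$ is everything.} The hyperplanes $f=0$ cut $H_+$ into open chambers. Near
a nonresonant point all elementary moves are available for a uniform range of $t$.
So the intersection of $X$ with a chamber is open as well as closed in it, and $X$
contains every chamber that it meets. Any two chambers are joined by a segment that
crosses one hyperplane at a time. It remains to show that, at a point with exactly
one coincidence $f$, small moves can give $f$ either sign.

At such a point, the only equal distances are those of $\{i,j\},\{h,l\}$ and those
of $\{i,h\},\{j,l\}$. No three pairs share a distance. So if $k\ge3$ every $k$-set
is isolated, and elementary moves suffice. If $k=2$ and $\alpha+\beta=0$, use the
double move.

If $k=2$ and $\alpha+\beta\ne0$, a move on $\{i,l\}$ changes $f$ by
$(\alpha+\beta)t$. When $j<h$, a move on $\{j,h\}$ changes it by
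$-(\alpha+\beta)t$. When $j=h$, lay down the phases of a move for $\{j,l\}$ and
widen the front one to $[z_l-Ct,z_l+Ct)$, with $C$ a large constant. Both $\{j,l\}$
and $\{i,j\}$ then perform the full move. The displacement is
$t(\alpha e_j+\beta e_l+\alpha e_i+\beta e_j)$ modulo $\one$, and $f$ changes by
$-(\alpha+\beta)t$.
\end{proof}

\subsection{Contraction}

We have no useful bound on the derivative of the motion through the funnel. We
therefore need contractions of arbitrary strength that act on a fixed ball and fit
in a fixed amount of work.

\begin{lemma}[Contraction]\label{lem:contract}
Let the rule be intransitive and let $z\in H_+$ be nonresonant. There are $c,C>0$
such that, for all small $\eta>0$ and all $n\ge1$, some word is in mode $0$ outside
$\bigcup_i[z_i,z_i+C\eta]$ and has a scattering map that is $2^{-n}$-Lipschitz on
the ball of radius $c\eta$ about $z$.
\end{lemma}

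\begin{proof}
Consider closed walks in $\M^N$ that start at $(0,\dots,0)$ and change one
coordinate at a time. Attach to each the product of its matrices \eqref{eq:jump}.
These matrices preserve $\sum_i\xi_i$, and reversing a step inverts its matrix. So
the products form a group $G$ that acts on $H$. We first find an element of $G$ of
norm at most $\frac12$ on $H$.

By intransitivity there are $m,p,q$ with
$\lambda:=A_m(p,0)A_m(q,p)A_m(0,q)\ne1$. Exchanging $p$ and $q$ if necessary, we
may take $\lambda<1$. Fix two jobs $i,j$ and put $\delta(\xi)=\xi_i-\xi_j$. Bring
the other jobs into the background $m$. Then take $(\sigma_i,\sigma_j)$ through
\[
(0,0),\ (p,0),\ (p,p),\ (q,p),\ (q,q),\ (0,q),\ (0,0),
\]
and finally undo the background steps in reverse order.

By \eqref{eq:jump}, each pair of steps in which $i$ and then $j$ changes mode
multiplies $\delta$ by the intermediate ratio $r_i/r_j$. So the six steps multiply
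$\delta$ by $\lambda$. They fix the velocity vector at their starting point and
every $e_l$ with $l\ne i,j$, and these vectors span $\ker\delta$. The background
steps preserve $\delta$, because $i$ and $j$ have equal speeds during them. Hence
the matrix of the whole walk fixes $\ker\delta$ and multiplies $\delta$ by
$\lambda$. It therefore equals $T_1$, where
\[
T_s\xi=\xi+\delta(\xi)\Bigl(\frac{\lambda-1}2(e_i-e_j)+s\nu\Bigr)
\]
for a fixed $\nu\in H\cap\ker\delta$. By anonymity, the walk with $i$ and $j$
exchanged gives $T_{-1}$.

Put $E_s\xi=\xi+s\,\delta(\xi)\nu$. Then
\[
T_s=T_0E_s,\qquad T_{-1}^{-1}T_1=E_2,\qquad T_1^{-1}E_sT_1=E_{\lambda s}.
\]
So $E_s\in G$ for a dense set of $s$, and $T_0$ lies in the closure of $G$. The map
$T_0$ fixes the vectors with $\xi_i=\xi_j$ and strictly shortens all others. The
product of the maps $T_0$ for the pairs $(1,2),\dots,(N-1,N)$ thus has norm less
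than $1$ on $H$. Approximating a power of this product, we get a closed walk whose
matrix $T$ has norm at most $\frac12$ on $H$.

Next we realise this walk. Define a path from $x(0)=z$ that goes through the walk
$n$ times. On pass number $l$ it stays at each $\sigma$ of the walk for a time
$2^{-l}\eta$, moving with velocity $r(\sigma)$. Record the modes of job $i$ along
its work coordinate, and call the result \emph{track} $i$. It lies in
$[z_i,z_i+C\eta]$, with $C$ independent of $n$ and $\eta$.

If each job runs only its own track, with mode $0$ elsewhere, this path is a
trajectory. Perturb its incoming value by $\zeta\in H$. As long as the order of
crossings is unchanged, the perturbation during pass $l$ is $O(2^{-l}|\zeta|)$, and
so are the shifts of the crossing times. For $|\zeta|\le c\eta$ with $c$ small, the
order therefore never changes. The final perturbation is $T^n\zeta$.

Finally, put all $N$ tracks into one word that all jobs run. The total time spent
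outside mode $0$ is $O(\eta)$, so $\xi$ stays within $O(\eta)$ of $z$. Job $j$ can
thus be in track $i$ only within $O(\eta)$ of time $z_i-z_j$. For $i\ne j$ these
times are distinct and nonzero, because $z$ is nonresonant. So for small $\eta$, a
job in another job's track is the only one outside mode $0$. By \eqref{eq:norm}
such passages leave $\xi$ unchanged.
\end{proof}

\subsection{The program}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:steer}, choose a word $U$ such that the gaps of $S_U(y^*)$ are
within $\varepsilon/2$ of the targets. Then choose $U'$ such that
$z=S_{U'}S_WS_U(y^*)$ is nonresonant. Let $V$ be a word of integer length made of
$U$, $W$ and $U'$, in this order, with long phases of mode $0$ before, between and
after them.

We take these phases so long that a fleet with $\xi(2)$ near $y^*$ meets the three
words separately. We also require that it lie well inside the last phase during a
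time interval $[t_1,t_2]$ with $t_2-t_1>2\|z\|_\infty+4$. Put
$\bar t=(t_1+t_2)/2$. Now make the following choices in order.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Take $\ell'$ for $V$ from Proposition~\ref{prop:capture}.
\item Take $\eta$ small in Lemma~\ref{lem:contract}, with $NC\eta\le\ell'$. Let
$V_n$ be $V$ with the tracks of that lemma, shifted by $\bar t$, written into its
last phase. Let $S_n$ be the scattering map of these tracks.
\item Let $\Psi_1$ be the map $\xi(2)\mapsto\xi(t_1)$ for $V$. Take $\rho$ so small
that $\Psi_1(B_\rho)$ lies within $c\eta$ of $z$, and that every fleet from
$B_\rho$ reaches $W$ with gaps within $\varepsilon$ of the targets.
\item Take $F$ from Proposition~\ref{prop:capture}. It serves for all the words
$V_n$ at once.
\end{enumerate}

For the program $V_nF$, the return map $\Pi_n:\xi(2)\mapsto\xi(P+2)$ sends $B_\rho$
into $B_{\rho/2}$. During $[2,P+2]$ the jobs touch the tracks only between $t_1$ and
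$t_2$. Hence, on $B_\rho$,
\[
\Pi_n=\Psi_2\circ S_n\circ\Psi_1,
\]
where $\Psi_2$ is the map $\xi(t_2)\mapsto\xi(P+2)$ for the program $VF$. Neither
$\Psi_1$ nor $\Psi_2$ depends on $n$. By Lemma~\ref{lem:flow}, $\Psi_1$ is Lipschitz
on $B_\rho$, and $\Psi_2$ is Lipschitz on the unit ball about $z$, which contains
$S_n\Psi_1(B_\rho)$.

For large $n$, then, $\Pi_n$ is a strict contraction of $B_\rho$. Its fixed point
is interior and gives a periodic orbit $\mathcal O$ with properties (1) and (2).
Proposition~\ref{prop:capture} gives (3) and the bound on the work outside mode $0$.
\end{proof}

\begin{corollary}[Detuning and jitter]\label{cor:robust}
For this program there are $\delta>0$ and a set of launches of probability greater
than $1-2\varepsilon$ with the following property. Multiply the speed of each job,
in each phase of each cycle, by an arbitrary factor in $[1-\delta,1+\delta]$. From
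those launches the fleet still reaches $W$, on every sufficiently late cycle, with
gaps within $2\varepsilon$ of the targets.
\end{corollary}

\begin{proof}
Use the mean work as time again. The proof of Lemma~\ref{lem:flow} shows that, over
a bounded time, the trajectory depends continuously on the launch and on the
finitely many factors involved. The continuity is uniform on compact sets. For
small $\delta$, every perturbed cycle therefore maps $B_\rho$ into $B_\rho$ and
changes the gaps at $W$ by less than $\varepsilon$. With probability greater than
$1-2\varepsilon$, the unperturbed fleet is in $B_{\rho/2}$ after a fixed number of
cycles. For small $\delta$ the perturbed fleet is then in $B_\rho$.
\end{proof}

\section{What this says operationally}\label{sec:practice}

\paragraph{Immunity to locking is a finite test on the rule.} By
Theorem~\ref{th:main}, checking \eqref{eq:trans} decides whether any workload of $N$
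jobs has an attracting periodic schedule. A rule that passes cannot draw a random
launch into a storm, and it cannot draw one into a stagger either. A rule that
fails can do both.

\paragraph{Max-min fairness can fail the test.} Let reads and writes share one link
of capacity $1$ under max-min fairness. Let each read be limited to rate $\frac12$
by its client, and let computing be uncontended. Take a background of computing
jobs. A lone writer and a computing job have speed ratio $1$. A writer and a reader
each get $\frac12$, so their ratio is $1$. A lone reader and a computing job have
ratio $\frac12$. The product in \eqref{eq:trans} is $\frac12$, so
Theorem~\ref{th:main}(b) applies for every $N\ge2$.

\paragraph{So can a power cap, and three phases may suffice.} Following
\cite[Remark 6]{LRT}, let writers draw on the power budget with weight $a>0$.
Computing jobs then advance at $\psi(n_c+an_w)$, where $\psi(n)=\min\{1,C/n\}$, and
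writers at $f(n_w)/n_w$, where $f(1)=1$. Add a third mode, waiting, which has rate
$1$ and draws no power. In a computing background the product in \eqref{eq:trans} is
$\psi(N-1+a)/\psi(N-1)$. So the rule is intransitive whenever $C<N-1+a$.

Consider the program that computes, waits and writes, in this order. A tight
cluster straddles one breakpoint at a time. While $j$ jobs are past it, only the gap
behind the $j$th job changes. That gap is multiplied by the ratio of the speed ahead
to the speed behind. Over one cycle it is multiplied by
\[
\lambda_j=\frac{(N-j)\,f(j)}{j\,f(N-j)}\cdot\frac{\psi(j+a(N-j))}{\psi(N-j)} .
\]
The first factor is the spectrum found in \cite{LRT}. If storage is uncontended, so
that $f(n)=n$, and if $a=1$ and $C<N$, then $\lambda_j=\psi(N)/\psi(N-j)<1$ for all
$j$. Exact synchrony is then locally exponentially attracting. For $N=2$ the same
holds for any $f$ once $C<1+a$. The conjecture of \cite{LRT} therefore needs its
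hypothesis that a job uses only one resource at a time.

\section{Limitations}

\emph{The programs are engineered.} They depend on the rule, on $N$ and on
$\varepsilon$. They contain very many short phases, in every mode, and we have not
bounded their number. The tolerance in Corollary~\ref{cor:robust} may be very small.

\emph{The exceptional launches and the positive gaps cannot be removed in general.}
Take $N=3$ and $\M=\{0,1,2\}$. Let all rates be $1$, except that the job in mode $1$
has rate $2$ when all three modes are present. This rule is intransitive. Yet under
any common program, a cluster narrower than the shortest phase occupies at most two
modes, and so moves rigidly. No periodic orbit attracts almost every launch, even
up to relabelling, and exact synchrony attracts no launch outside itself.

\emph{Some mechanisms lie outside the model.} We do not treat delayed control,
priorities attached to particular jobs, rates that can vanish, or asynchronous
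checkpoints in which one job advances two counters at once.

\section{Relation to insensitivity, and an open question}

Balance is known to characterise the processor-sharing networks whose stationary
occupancy depends on the workloads only through their means \cite{BP}.
Theorem~\ref{th:main} gives it a dynamical meaning: among anonymous memoryless rules
with positive rates, it characterises those that no deterministic workload can
phase-lock. Theorem~\ref{th:grain} connects the two statements. Sensitivity to the
time scale of a workload has the same sign for every rule, and this is why one
construction serves for all of them.

The main open question is how many phases locking requires. Three suffice for local
attraction in the example of \S\ref{sec:practice}. We do not know whether every
intransitive rule has an attracting periodic orbit for some common program whose
number of phases is bounded in terms of $N$ alone.

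\section{Conclusion}

An anonymous memoryless rule with positive rates is of one of two kinds. If its
speed ratios are transitive, almost every launch is recurrent under every workload.
If they are not, a suitable program drives identical jobs, from all but a small
fraction of launches, onto one periodic schedule whose gaps can be chosen to any
accuracy. The two-mode model of \cite{LRT} is always of the first kind. One further
mode, together with a resource that two modes share, can produce the second.

{\footnotesize
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem{BE} J.~J. Bartholdi III and D.~D. Eisenstein. A production line that
balances itself. \emph{Oper. Res.} 44 (1996), 21--34.
\bibitem{BP} T. Bonald and A. Prouti\`ere. Insensitivity in processor-sharing
networks. \emph{Perform. Eval.} 49 (2002), 193--209.
\bibitem{LRT} B. Le Roux Tardif. Anonymous sharing is pairwise phase-blind.
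arXiv:2607.28377, 2026.
\bibitem{LRT2} B. Le Roux Tardif. Do co-located AI training jobs synchronize?
Load-dependent throttling as a coupling mechanism for phase-locking behind a shared
power cap. arXiv:2607.19638, 2026.
\bibitem{MS} R.~E. Mirollo and S.~H. Strogatz. Synchronization of pulse-coupled
biological oscillators. \emph{SIAM J. Appl. Math.} 50 (1990), 1645--1662.
\bibitem{RGKA} S. Rajasekaran, M. Ghobadi, G. Kumar and A. Akella. Congestion
control in machine learning clusters. In \emph{Proc. ACM HotNets}, 2022.
\bibitem{Spitzer} F. Spitzer. A combinatorial lemma and its application to
probability theory. \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
\bibitem{SM} W.~E. Stein and P.~J. Mizzi. The harmonic consistency index for the
analytic hierarchy process. \emph{European J. Oper. Res.} 177 (2007), 488--497.
\bibitem{Whittle} P. Whittle. Partial balance and insensitivity. \emph{J. Appl.
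Probab.} 22 (1985), 168--176.
\bibitem{MLCC} A.~A. Zabreyko, S. Narang, S. Rajasekaran and M. Ghobadi. MLCC: a
congestion control technique to accelerate ML training. arXiv:2402.09589.
\bibitem{Zachary} S. Zachary. A note on insensitivity in stochastic networks.
\emph{J. Appl. Probab.} 44 (2007), 238--248. arXiv:math/0611526.
\end{thebibliography}}

\end{document}
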